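# Reformulation of Variational Inequalities on a Simplex without Monotonicity: A Sharp Orientation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani and Martínez proved that three reformulations of the variational inequality problem on the simplex have bounded level sets below a threshold and that, for monotone operators, their stationary points are solutions. We study the same reformulations for $C^1$ operators whose Jacobian, restricted to each face, has positive determinant at the points of that face. We give an explicit level below which the level set is compact and every stationary point is a solution. Any starting point in the simplex lies below this level once one weight is small enough. The result extends to all polytopes through gap functions. The condition is sharp: when it fails, a constant shift and an arbitrarily small change of the Jacobian create spurious local minimizers in every continuous reformulation with bounded zero sets. Finally, if all face determinants are nonnegative everywhere, the Fischer–Burmeister reformulation has no spurious stationary point, whatever the weights. This hypothesis is weaker than monotonicity, and it is necessary for affine operators with an arbitrary constant term.

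**Key words.** variational inequalities, complementarity, reformulation, stationary points, coherent orientation

**AMS subject classifications.** 90C33, 90C30

## 1. Introduction

This paper asks which variational inequalities on a simplex can be solved by finding a stationary point of a smooth merit function. Let $G:\mathbb R^m\to\mathbb R^m$ be continuously differentiable and let $K\subset\mathbb R^m$ be a nonempty polyhedron. The problem $VIP(G,K)$ is to find $x\in K$ with $\langle G(x),z-x\rangle\ge0$ for all $z\in K$.

For the simplex $\mathcal S=\{x\ge0\mid \mathbf 1^Tx=1\}$, $m\ge2$, Andreani and Martínez [2] considered the functions

$$\Phi_j(x,v,\lambda)=\rho_0\|G(x)+\lambda\mathbf 1-v\|^2+\rho_1(\mathbf 1^Tx-1)^2+C_j(x,v),\qquad j=1,2,3.\tag{1.1}$$

Here $\rho_0,\rho_1>0$,

$$C_1=\langle x,v\rangle^2,\qquad C_2=\sum_{i=1}^m(x_iv_i)^2,\qquad C_3=\sum_{i=1}^m\psi(x_i,v_i)^2,$$

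and $\psi(a,b)=a+b-\sqrt{a^2+b^2}+\mu a_+b_+$, with $\mu\ge0$, is the penalized Fischer–Burmeister function [4]. The first two functions are minimized subject to $x,v\ge0$, and the third without constraints. In each case the zeros are the KKT triples of $VIP(G,\mathcal S)$.

It is shown in [2] that, with suitable weights, the starting point lies in a bounded level set, and that stationary points are solutions when $G$ is monotone. Together, these facts guarantee that descent algorithms solve the problem.

An example shows how much is excluded by monotonicity. Let $m=3$, let $c$ be the barycenter of $\mathcal S$, and let $Q(t)$ be the rotation through the angle $t$ about the axis $\mathbf 1$. Define

$$G(x)=Q\big(\omega(\|x-c\|^2)\big)(x-c),\tag{1.2}$$

where $\omega$ is smooth, equals $\pi$ near $0$, and vanishes on $[1/10,\infty)$. Then $G(x)=x-c$ near the edges, and $c$ is the only solution. However, $G(x)=-(x-c)$ for $x\in\mathcal S$ near $c$. So $G$ is not quasimonotone, the problem has no Minty solution, and $G'(c)$ is not a $P_0$-matrix. We will see that all three reformulations solve this problem when $\rho_0$ is small.

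Monotonicity is also the hypothesis used for polytopes in [11]. For complementarity problems, stationary points of Fischer–Burmeister merit functions are solutions when the Jacobian is a $P_0$-matrix [4, 5, 9]; see [1, 15, 21] for other merit functions and for boxes. The regularized gap and D-gap functions apply to general convex sets, and their standard hypothesis is a positive definite Jacobian [12, 19, 22]. There are also necessary and sufficient tests for a *given* stationary point of a *given* merit function [5, 8]. Recently, Zhao, Zhu, and Zhang [23] minimized the regularized gap of nonmonotone problems under error bound and initialization conditions, and gave a continuation method for the affine case.

Our hypothesis involves, at each point, only the faces that contain that point. In the relative interior of $K$ it prescribes the sign of one determinant. It is the condition of Mas-Colell's univalence theorem [16], and for affine operators on a polytope it is Robinson's coherent orientation [20]. Related conditions give existence and uniqueness results [3, 17] and describe the regularity of Fischer–Burmeister systems at a solution [7]. A descent method for the nonsmooth residual of the normal map appears in [10]. To our knowledge, the condition has not previously been shown to be sufficient for the global success of a smooth reformulation, or to be necessary for all reformulations in the perturbation sense of section 6.

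The condition is defined in section 2. In section 3 we show that it can replace monotonicity for $\Phi_1$ and $\Phi_2$ on an explicit level set. Section 4 does the same for $\Phi_3$, and also proves the full conclusion of [2, Theorem 4.3] under a strictly weaker hypothesis. Section 5 treats other polyhedra. The converse results are in section 6, and section 7 contains final remarks.

## 2. Orientation on the faces

Norms are Euclidean unless indicated otherwise. Faces are nonempty, and $K$ is a face of itself. For a face $F$, let $E_F$ be the subspace parallel to $F$. For a matrix $J$, let $J_F:E_F\to E_F$ be the restriction of $J$ to $E_F$ followed by orthogonal projection onto $E_F$, and put

$$\Delta_F(J)=\det J_F .$$

At a vertex we set $\Delta_F(J)=1$ and $\|J_F^{-1}\|=0$. Neither $\Delta_F(J)$ nor $\|J_F^{-1}\|$ changes when $J$ is transposed.

**Definition 2.1.** *The operator $G$ is* oriented *on $K$ if*

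$$\Delta_F(G'(x))>0\quad\text{for every face }F\text{ and every }x\in F.\tag{2.1}$$

The operator (1.2) is oriented on $\mathcal S$. Its Jacobian is the identity on the edges. In general, with $h=x-c$, it equals $Q(I+2\omega'Whh^T)$, where $W$ is the skew-symmetric generator of the rotations. For $x\in\mathcal S$, its determinant on $\mathbf 1^\perp$ is therefore $1+2\omega'h^TWh=1$.

Suppose that $G$ is oriented on a polytope $K$. By compactness there are $\kappa,L>0$ and $R\in(0,1]$ such that

$$\|G'(\bar x)_F^{-1}\|\le\kappa,\qquad\|G'(\bar x)\|\le L,\qquad\|G'(x)-G'(\bar x)\|\le\frac1{4\kappa}\tag{2.2}$$

for all faces $F$, all $\bar x\in F$, and all $x$ with $\|x-\bar x\|\le R$. Our estimates will be uniform over the class

$$\mathcal U=\Big\{\tilde G\in C^1\ \Big|\ \|\tilde G'(x)-G'(x)\|\le\frac1{4\kappa}\ \text{ for all }x\Big\},$$

which contains $G+q$ for every $q\in\mathbb R^m$.

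**Lemma 2.2.** *Let $\tilde G\in\mathcal U$, $x\in\mathbb R^m$, and $J=\tilde G'(x)$. If $F$ is a face with $\operatorname{dist}(x,F)\le R$, then*

$$\|J\|\le L+\frac1{2\kappa},\qquad\|J_F^{-1}\|\le2\kappa,\qquad\Delta_F(J+D)>0\ \text{ whenever }\ \|D\|\le\frac1{4\kappa}.$$

*Proof.* Take $\bar x\in F$ within distance $R$ of $x$. Then $\|J-G'(\bar x)\|\le1/(2\kappa)$. This gives the first estimate, and the second follows from Banach's perturbation lemma. Every matrix on the segment from $G'(\bar x)$ to $J+D$ is within $3/(4\kappa)$ of $G'(\bar x)$. Hence $\Delta_F$ does not vanish on that segment, and it remains positive. □

## 3. Smooth reformulations on the simplex

For a nonempty $I\subset\{1,\dots,m\}$, let $\mathcal S_I$ be the face of points supported in $I$, and write $\Delta_I=\Delta_{\mathcal S_I}$. For each of the three reformulations, stationarity will lead to a linear system in $(p,\sigma)\in\mathbb R^m\times\mathbb R$ of the form

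$$\alpha_ip_i+\beta_i(J^Tp+\sigma\mathbf 1)_i=0\quad(i=1,\dots,m),\qquad-\mathbf 1^Tp=0.\tag{3.1}$$

**Lemma 3.1.** *The determinant of the system* (3.1) *is*

$$\sum_{I\ne\emptyset}|I|\,\Delta_I(J)\prod_{i\in I}\beta_i\prod_{i\notin I}\alpha_i.\tag{3.2}$$

*Proof.* Expand by linearity in each of the first $m$ rows. The term with $I=\emptyset$ has a zero last column. For $I\ne\emptyset$, the coefficient of $\prod_{i\in I}\beta_i\prod_{i\notin I}\alpha_i$ is

$$\det\begin{pmatrix}J_{II}^T&\mathbf 1\\-\mathbf 1^T&0\end{pmatrix}.$$

Pass to an orthonormal basis of $\mathbb R^I$ whose last vector is $\mathbf 1/\sqrt{|I|}$. Expansion along the last row and column then gives $|I|\Delta_I(J)$. □

Assume now that $G$ is oriented on $\mathcal S$, and define

$$\eta=\frac R{2m},\qquad\theta=\min\Big\{\frac{\eta^2}4,\ \rho_1\eta^2,\ \frac{\eta^4}{16\kappa^2}\Big\}.\tag{3.3}$$

The level $\theta$ does not depend on $\rho_0$ or $\mu$.

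With $J=G'(x)$, faces far from $x$ may contribute negative terms to (3.2). The next lemma removes them by absorbing some of the coefficients $\alpha_i$ into the Jacobian.

**Lemma 3.2.** *Suppose that $x\ge-\eta\mathbf 1$ and $|\mathbf 1^Tx-1|\le\eta$, and put $P=\{i\mid x_i>\eta\}$. Then $P\ne\emptyset$ and $\operatorname{dist}(x,\mathcal S_P)\le R$.*

*Suppose also that $J=\tilde G'(x)$ with $\tilde G\in\mathcal U$, and that*

$$\alpha_i,\beta_i\ge0\ \text{ and }\ \alpha_i+\beta_i>0\ \text{ for all }i,\qquad\alpha_i\le\frac{\beta_i}{4\kappa}\ \text{ for }i\in P.\tag{3.4}$$

*Then* (3.1) *has only the zero solution.*

*Proof.* If $P$ were empty, we would have $1-\eta\le m\eta$, whereas $(m+1)\eta<1$. Define $\bar x\in\mathcal S_P$ by $\bar x_i=x_i/\sum_{k\in P}x_k$ for $i\in P$. Then

$$\|x-\bar x\|\le\|x-\bar x\|_1=\sum_{i\notin P}|x_i|+\Big|\sum_{i\in P}x_i-1\Big|\le(m-1)\eta+m\eta\le R.$$

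By (3.4), $\beta_i>0$ for $i\in P$. Let $D$ be diagonal, with $D_{ii}=\alpha_i/\beta_i$ for $i\in P$ and $D_{ii}=0$ otherwise. The system (3.1) is unchanged if we replace $J$ by $J+D$ and set $\alpha_i=0$ for $i\in P$.

After this replacement, only sets $I\supset P$ contribute to (3.2). For these sets $\bar x\in\mathcal S_I$, so $\Delta_I(J+D)>0$ by Lemma 2.2. Thus all terms are nonnegative, and the term with $I=\{i\mid\beta_i>0\}$ is positive. □

**Theorem 3.3.** *Assume that $G$ is oriented on $\mathcal S$, and let $\theta$ be given by* (3.3). *Let $\Phi_j$, $j\in\{1,2\}$, be formed with any $\tilde G\in\mathcal U$ and any $\rho_0>0$. Then the set*

$$\{(x,v,\lambda)\mid x\ge0,\ v\ge0,\ \Phi_j(x,v,\lambda)\le\theta\}$$

*is compact. If a point of this set is stationary for the minimization of $\Phi_j$ subject to $x,v\ge0$, then $\Phi_j$ vanishes there, and $x$ solves $VIP(\tilde G,\mathcal S)$.*

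*Proof.* On this set, $|\mathbf 1^Tx-1|\le\eta$ and $x_iv_i\le\sqrt\theta$ for all $i$. By Lemma 3.2, $x$ is within distance $R$ of $\mathcal S$, and there is an index $i\in P$. For this index $0\le v_i\le\sqrt\theta/\eta$. The first term of (1.1) now bounds $\lambda$, and then all of $v$. This proves compactness.

At a stationary point put $J=\tilde G'(x)$ and

$$p=\rho_0(\tilde G(x)+\lambda\mathbf 1-v),\qquad\sigma=\rho_1(\mathbf 1^Tx-1),\qquad u=J^Tp+\sigma\mathbf 1.\tag{3.5}$$

Let $c_i=\langle x,v\rangle$ if $j=1$, and $c_i=x_iv_i$ if $j=2$. The optimality conditions are $\mathbf 1^Tp=0$ and

$$u_i+c_iv_i\ge0,\quad x_i(u_i+c_iv_i)=0,\qquad c_ix_i-p_i\ge0,\quad v_i(c_ix_i-p_i)=0.\tag{3.6}$$

The two equations give $v_ip_i+x_iu_i=0$.

If $(x_i,v_i)\ne0$, take $(\alpha_i,\beta_i)=(v_i,x_i)$. Otherwise (3.6) gives $p_i\le0\le u_i$, and we take $(\alpha_i,\beta_i)=(u_i,-p_i)$, or $(1,1)$ if this pair vanishes. With these choices (3.1) holds. Moreover, for $i\in P$,

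$$\frac{\alpha_i}{\beta_i}=\frac{x_iv_i}{x_i^2}\le\frac{\sqrt\theta}{\eta^2}\le\frac1{4\kappa}.$$

Lemma 3.2 yields $p=0$ and $\sigma=0$. Finally, (3.6) gives $C_j=\sum_ic_ix_iv_i=\langle v,p\rangle=0$. □

The theorem is a global result because $\theta$ is independent of $\rho_0$. For any $x^0\in\mathcal S$ and $j=1,2,3$, we have $\Phi_j(x^0,0,0)=\rho_0\|\tilde G(x^0)\|^2$. So the starting point $(x^0,0,0)$ belongs to the level set as soon as

$$\rho_0\|\tilde G(x^0)\|^2\le\theta.\tag{3.7}$$

Consider any algorithm that keeps its iterates feasible, never exceeds the initial value, and has only stationary limit points. Under (3.7), its iterates are bounded and all their limit points give solutions.

*Remark.* The sign pattern $p_iu_i\le0$ behind (3.1) is familiar from penalty methods for programs with complementarity constraints [13].

## 4. The Fischer–Burmeister reformulation

The function $\psi$ vanishes exactly on $Z=\{(a,b)\mid a,b\ge0,\ ab=0\}$. Its square is continuously differentiable, with zero gradient on $Z$ [4]. Outside $Z$, the function $\psi$ is smooth and both partial derivatives are positive. We need two further estimates:

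$$|\min\{a,b\}|\le2|\psi(a,b)|,\tag{4.1}$$

$$a\,\partial_a\psi(a,b)\le|b|\,\partial_b\psi(a,b)\quad\text{if }0<|b|\le a.\tag{4.2}$$

Write $s=\sqrt{a^2+b^2}$. If $a,b>0$, then $\psi\ge2ab/(a+b+s)\ge\min\{a,b\}/2$. Otherwise $\psi\le\min\{a,b\}\le0$. This proves (4.1).

For (4.2), multiply $s\le a+|b|$ by $a-|b|$ to obtain $a(s-a)\le|b|(s-|b|)\le|b|(s-b)$. Division by $s$ gives (4.2) for $\mu=0$. The term $\mu a_+b_+$ contributes equally to both sides.

Let $(x,v,\lambda)$ be a stationary point of $\Phi_3$. Define $p,\sigma,u$ as in (3.5), and put $\psi_i=\psi(x_i,v_i)$. If $\psi_i\ne0$, let $(\alpha_i,\beta_i)=\nabla\psi(x_i,v_i)$. If $\psi_i=0$, let this pair be arbitrary. Stationarity says that

$$u_i=-\alpha_i\psi_i,\qquad p_i=\beta_i\psi_i,\qquad\mathbf 1^Tp=0.\tag{4.3}$$

Hence (3.1) holds. If that system is nonsingular, then $p=0$ and $\sigma=0$, and (4.3) gives $\psi_i=0$ for all $i$. Thus nonsingularity of (3.1) implies $\Phi_3=0$.

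**Theorem 4.1.** *Assume that $G$ is oriented on $\mathcal S$, and let $\theta$ be given by* (3.3). *Let $\Phi_3$ be formed with any $\tilde G\in\mathcal U$, $\rho_0>0$, and $\mu\ge0$. Then the set $\{\Phi_3\le\theta\}$ is compact. At every stationary point in this set, $\Phi_3=0$ and $x$ solves $VIP(\tilde G,\mathcal S)$.*

*Proof.* On the level set, $|\mathbf 1^Tx-1|\le\eta$, and (4.1) gives $|\min\{x_i,v_i\}|\le2\sqrt\theta\le\eta$. Therefore $x\ge-\eta\mathbf 1$, and $|v_i|\le2\sqrt\theta<x_i$ for $i\in P$. Compactness follows as in Theorem 3.3.

At a stationary point, choose $(\alpha_i,\beta_i)=(0,1)$ whenever $\psi_i=0$. For the other indices in $P$, (4.2) gives

$$\frac{\alpha_i}{\beta_i}\le\frac{|v_i|}{x_i}\le\frac{2\sqrt\theta}\eta\le\frac\eta{2\kappa}\le\frac1{4\kappa}.$$

So (3.4) holds, and (3.1) is nonsingular by Lemma 3.2. □

A monotone operator may have vanishing face determinants, and so it need not be oriented. The next theorem covers such operators, with no restriction on the weights or the level.

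**Theorem 4.2.** *Let $G\in C^1$, $\rho_0,\rho_1>0$, and $\mu\ge0$. If $(x,v,\lambda)$ is a stationary point of $\Phi_3$ and*

$$\Delta_I(G'(x))\ge0\quad\text{for all nonempty }I,\tag{4.4}$$

*then $\Phi_3(x,v,\lambda)=0$ and $x$ solves $VIP(G,\mathcal S)$.*

*Proof.* Choose $(\alpha_i,\beta_i)=(1,1)$ whenever $\psi_i=0$. Then all $\alpha_i$ and $\beta_i$ are positive. Every term of (3.2) is nonnegative, and the terms with $|I|=1$ are positive. Hence (3.1) is nonsingular. □

*Remark.* If $G$ is monotone, every $G'(x)_F$ is positive semidefinite, so (4.4) holds. Theorem 4.2 therefore contains [2, Theorem 4.3].

The inclusion is strict for $m\ge3$. The matrix $J=-e_1e_2^T$ has nonnegative determinants on the edges and, having rank one, zero determinants on all larger faces. Yet $h^TJh=-1$ for the tangent direction $h=e_1+e_2-2e_3$.

## 5. Reformulations on other polyhedra

Let $\Pi$ be the projection onto the polyhedron $K$, and let $N_K(y)$ be the normal cone at $y$. Write $N_F$ for the normal cone on the relative interior of a face $F$.

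We use the following results of Robinson [20]. The cells $F+N_F$ form a polyhedral subdivision of $\mathbb R^m$. For a matrix $A$, the normal map $z\mapsto A\Pi(z)+z-\Pi(z)$ is affine on $F+N_F$, with determinant $\Delta_F(A)$. If all these determinants are positive, the normal map is a homeomorphism of $\mathbb R^m$.

We need a local version with an explicit radius. Its proof adapts the classical path lifting argument; see [14] and [18, section 5.3].

**Lemma 5.1.** *Let $x\in\mathbb R^m$ and $k,\ell>0$. Suppose that $\|A\|\le\ell$, and that $\Delta_F(A)>0$ and $\|A_F^{-1}\|\le k$ for every face with $\operatorname{dist}(x,F)\le R$. Let $y,y'\in K$ be within distance $r$ of $x$, where $3r(1+k\ell)<R$. If*

$$Ay+n=Ay'+n',\qquad n\in N_K(y),\quad n'\in N_K(y'),$$

*then $y=y'$ and $n=n'$.*

*Proof.* Define

$$M(z)=A\Pi(z)+\ell(z-\Pi(z)),\qquad U=\{z\mid\|\Pi(z)-x\|<R\}.$$

Since $\Pi$ is firmly nonexpansive, $M$ is Lipschitz with constant $\sqrt2\,\ell$.

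Near a point $z\in U$, the map $\Pi$ coincides with the projection onto the tangent cone of $K$ at $\Pi(z)$, translated to $\Pi(z)$. The faces of this cone have the same parallel subspaces as the faces of $K$ that contain $\Pi(z)$. Robinson's theorem, applied to $A/\ell$, shows that $M$ is a local homeomorphism on $U$, with piecewise affine local inverses.

Put $z_0=y+n/\ell$, $z_1=y'+n'/\ell$, and $q=M(z_0)=M(z_1)$. Then $\|z_0-z_1\|\le2\|y-y'\|\le4r$. Each point $z_t=(1-t)z_0+tz_1$, $0\le t\le1$, is within $2r$ of an endpoint. Hence

$$\|\Pi(z_t)-x\|\le3r,\qquad\|M(z_t)-q\|\le3\ell r.$$

Lift the segment from $M(z_t)$ to $q$ to a path $\zeta_t(s)$ in $U$ starting at $z_t$, for as long as this is possible. On a linear piece of the path in the cell $F+N_F$, the velocity $d$ of $\Pi(\zeta_t)$ belongs to $E_F$, and $\dot\zeta_t-d$ is orthogonal to $E_F$. Projecting the equation

$$Ad+\ell(\dot\zeta_t-d)=q-M(z_t)$$

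onto $E_F$ gives $\|d\|\le3k\ell r$. The same equation then bounds $\dot\zeta_t$. So the lift is Lipschitz and satisfies $\|\Pi(\zeta_t(s))-x\|\le3r(1+k\ell)<R$. It therefore extends to all $s\in[0,1]$.

Each lift is covered by finitely many open sets on which $M$ is a homeomorphism, so $\zeta_t(1)$ depends continuously on $t$. It lies in the discrete set $M^{-1}(q)\cap U$, and hence it is constant. The lifts for $t=0$ and $t=1$ are constant paths. Thus $z_0=z_1$, which gives $y=y'$ and $n=n'$. □

For $\tau>0$, the regularized gap function [12] and a scaled D-gap function [19, 22] are

$$g_\tau(x)=\max_{y\in K}\Big\{\langle G(x),x-y\rangle-\frac{\|x-y\|^2}{2\tau}\Big\},\qquad\Theta_\tau=\tau(g_{2\tau}-g_\tau).$$

The maximum is attained at $y_\tau=\Pi(x-\tau G(x))$, and $x$ is a solution exactly when $x=y_\tau$. Both functions are continuously differentiable, and

$$\nabla g_\tau(x)=G'(x)^T(x-y_\tau)-n_\tau,\qquad n_\tau=\frac{x-y_\tau}\tau-G(x)\in N_K(y_\tau).\tag{5.1}$$

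We also recall the standard estimates

$$\tfrac14\|x-y_\tau\|^2\le\Theta_\tau(x)\le\tfrac14\|x-y_{2\tau}\|^2,\qquad\|x-y_{2\tau}\|\le2\|x-y_\tau\|.\tag{5.2}$$

The first two follow by inserting each maximizer in the other maximum. For the last, put $a=x-y_\tau$ and $b=x-y_{2\tau}$. Monotonicity of $N_K$ gives $\langle2a-b,b-a\rangle\ge0$, whence $(\|b\|-\|a\|)(\|b\|-2\|a\|)\le0$.

For $x^0\in K$, (5.2) and the nonexpansiveness of $\Pi$ imply

$$\Theta_\tau(x^0)\le\tau^2\|G(x^0)\|^2.\tag{5.3}$$

**Theorem 5.2.** *Assume that $G$ is oriented on a polytope $K$, and put $r=R/(7(1+\kappa L))$. Let $g_\tau$ and $\Theta_\tau$ be formed with any $\tilde G\in\mathcal U$.*

(a) *For every $\tau>0$, all level sets of $\Theta_\tau$ are compact, and every stationary point with $\Theta_\tau\le r^2/16$ solves $VIP(\tilde G,K)$. This level set contains every $x^0\in K$ with $\tau\|\tilde G(x^0)\|\le r/4$.*

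(b) *If $\tau\max_K\|\tilde G\|\le r$, every stationary point of $g_\tau$ on $K$ solves $VIP(\tilde G,K)$.*

*Proof.* Let $x$ be within distance $r$ of $K$, and put $A=\tilde G'(x)^T$. By Lemma 2.2, we can apply Lemma 5.1 with $k=2\kappa$ and $\ell=L+1/(2\kappa)$, since then $3r(1+k\ell)=6R/7$.

(a) By (5.2), $\Theta_\tau(x)\ge\operatorname{dist}(x,K)^2/4$, which gives compactness. The assertion about $x^0$ follows from (5.3).

If $\Theta_\tau(x)\le r^2/16$, then $y_\tau$ and $y_{2\tau}$ are within distance $r$ of $x$. By (5.1), stationarity means that $Ay_\tau+n_\tau=Ay_{2\tau}+n_{2\tau}$. Lemma 5.1 gives $y_\tau=y_{2\tau}$ and $n_\tau=n_{2\tau}$. Thus $(x-y_\tau)/\tau=(x-y_\tau)/(2\tau)$, and so $x=y_\tau$.

(b) For $x\in K$ we have $\|x-y_\tau\|\le\tau\|\tilde G(x)\|\le r$. Stationarity means that $Ax+n=Ay_\tau+n_\tau$ for some $n\in N_K(x)$. Lemma 5.1 gives $x=y_\tau$. □

The radius $r$ depends on $K$ and on the dimension only through the constants in (2.2).

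For unbounded problems, it is observed in [2] that artificial bounds may create false stationary points. The next result gives conditions under which this does not happen.

**Theorem 5.3.** *Assume that $G$ is oriented on a polyhedron $K$. Let $x^0\in K$, and suppose that*

$$Y=\{y\in K\mid\operatorname{dist}(-G(y),N_K(y))\le2\|G(x^0)\|+1\}$$

*is bounded. Let $B$ be a compact box whose interior contains the closure of $Y$. Then, for all sufficiently small $\tau>0$, every stationary point $x$ of $\Theta_\tau$ on $B$ with $\Theta_\tau(x)\le\Theta_\tau(x^0)$ solves $VIP(G,K)$.*

*Proof.* By (5.2) and (5.3), $\|x-y_\tau\|\le2\tau\|G(x^0)\|$. Hence $\|G(x)+n_\tau\|\le2\|G(x^0)\|$. Since $G$ is uniformly continuous near $B$, we get $y_\tau\in Y$ for all small $\tau$, uniformly in $x$. After a further reduction of $\tau$, the point $x$ is interior to $B$, and so $\nabla\Theta_\tau(x)=0$.

Choose $\kappa,L,R$ so that (2.2) holds for the points $\bar x\in K$ within distance $1$ of $B$. Lemma 2.2 then holds for $x\in B$. The proof of Theorem 5.2(a) applies once $\tau\|G(x^0)\|\le r/4$. □

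For the nonlinear complementarity problem, $K=\mathbb R^m_+$. Orientation then requires $\det G'(x)_{II}>0$ only for $x\ge0$ and for index sets $I$ that contain the support of $x$. The other principal minors may be negative.

## 6. Necessity of the determinant conditions

In this section $K$ is a polytope. A *reformulation* consists of closed sets $X\subset\mathbb R^m$ and $V\subset\mathbb R^d$, with $K\subset X$ and $d\ge0$, and a rule that assigns to each $G\in C^1$ a function $\Phi_G:X\times V\to[0,\infty)$. We require that:

(R1) $\Phi_{G+q}(x,w)$ is jointly continuous in $(x,w,q)$.

(R2) The zero set of $\Phi_G$ is bounded, and its projection onto the $x$-space is the solution set of $VIP(G,K)$.

The functions $\Phi_1,\Phi_2,\Phi_3,\Theta_\tau$, and $g_\tau$ on $K$, are reformulations in this sense. A local minimizer $(x,w)$ is *spurious* if $x$ is not a solution.

Call $G$ *fragile* if there are a compact set $B$ and a vector $e$ with the following properties: $VIP(G,K)$ has a solution in the interior of $B$ and none on its boundary, and $VIP(G+te,K)$ has no solution in $B$ for small $t>0$.

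**Lemma 6.1.** *Let $G$ be fragile. For every reformulation and every $\varepsilon>0$, the function $\Phi_{G+te}$ has a spurious local minimizer with value less than $\varepsilon$ for all small $t>0$.*

*Proof.* Choose $b$ such that $\|w\|<b$ at all zeros of $\Phi_G$. Let

$$C=\{(x,w)\in X\times V\mid x\in B,\ \|w\|\le b\},$$

and let $C_0$ be the part of $C$ where $x\in\partial B$ or $\|w\|=b$. The function $\Phi_G$ vanishes somewhere in $C$ and is bounded away from zero on $C_0$. By (R1), $\Phi_{G+te}\to\Phi_G$ uniformly on $C$.

For small $t>0$, a minimizer of $\Phi_{G+te}$ on $C$ therefore has value less than $\varepsilon$ and lies outside $C_0$. It is a local minimizer on $X\times V$, and it is spurious because $x\in B$. □

**Theorem 6.2.** *For $G\in C^1$ and a polytope $K$, the following are equivalent.*

(a) *$G$ is oriented on $K$.*

(b) *There are a reformulation and $\delta,\varepsilon>0$ such that $\Phi_{\tilde G}$ has no spurious local minimizer with value less than $\varepsilon$ whenever $\tilde G\in C^1$ and $\sup_x\|\tilde G'(x)-G'(x)\|\le\delta$.*

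*Proof.* Theorem 5.2(a) shows that (a) implies (b). Suppose that (a) fails, and let $\delta>0$. By Lemma 6.1, it suffices to find a fragile $\tilde G$ with $\sup\|\tilde G'-G'\|\le\delta$.

We first describe a local modification of $G$. Take a face $F$, a point $x_0\in F$, a matrix $J$, a unit vector $e\in E_F$, and $\gamma\in\{0,1\}$. Choose $a_0$ so that $F$ is the set of minimizers of $\langle a_0,\cdot\rangle$ on $K$. In particular, $a_0\perp E_F$. Fix a smooth, compactly supported function $\chi$ that equals $1$ near the origin. With $h=x-x_0$, define

$$\tilde G(x)=G(x)-G(x_0)+a_0+\chi(h/s)\big[G(x_0)+Jh+\gamma\|h\|^2e-G(x)\big].$$

Near $x_0$ we have $\tilde G(x)=a_0+Jh+\gamma\|h\|^2e$. The mean value theorem gives

$$\limsup_{s\downarrow0}\ \sup_x\|\tilde G'(x)-G'(x)\|\le c_\chi\|J-G'(x_0)\|,\tag{6.1}$$

where $c_\chi$ depends only on $\chi$.

The point $x_0$ solves $VIP(\tilde G,K)$. For $a$ near $a_0$, comparison of the values at the vertices shows that all minimizers of $\langle a,\cdot\rangle$ on $K$ lie in $F$. Hence, for small $t\ge0$, every solution of $VIP(\tilde G+te,K)$ in a small fixed ball about $x_0$ lies in $F$. We choose the data so that such a solution exists only for $t=0$ and $x=x_0$.

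*Case 1: $\Delta_F(G'(x_1))=0$ for some face $F$ and some $x_1\in F$.* Take $J=G'(x_1)$, $\gamma=1$, and $e$ orthogonal to the range of $J_F$. Take $x_0$ in the relative interior of $F$, so close to $x_1$ that the right side of (6.1) is less than $\delta$. A solution near $x_0$ is in the relative interior of $F$, so

$$0=\langle\tilde G(x)+te,e\rangle=\|h\|^2+t.$$

Thus $t=0$ and $h=0$.

*Case 2: none of the determinants in* (2.1) *vanishes.* Then $\Delta_F(G'(\cdot))$ has constant sign on each face $F$. Choose $F$ of least dimension with negative sign. It is not a vertex, so it has a facet $F'$, on which the sign is positive.

Take $x_0$ in the relative interior of $F'$, $J=G'(x_0)$, and $\gamma=0$. Let $e\in E_F$ be the outward unit normal to $F'$. A solution near $x_0$ satisfies $\langle e,h\rangle\le0$ and $J_Fh+te=-\nu e$ for some $\nu\ge0$. By Cramer's rule,

$$0\ge\langle e,h\rangle=-(\nu+t)\langle e,J_F^{-1}e\rangle=(\nu+t)\frac{\Delta_{F'}(J)}{|\Delta_F(J)|}.$$

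Thus $\nu=t=0$ and $h=0$.

In both cases $\tilde G$ is fragile, and (6.1) gives the required bound for small $s$. □

For affine operators no change of the Jacobian is needed, and (4.4) is the exact condition.

**Theorem 6.3.** *Let $J$ be an $m\times m$ matrix, $G_q(x)=Jx+q$, and $K=\mathcal S$. The following are equivalent.*

(a) *$\Delta_I(J)\ge0$ for all nonempty $I$.*

(b) *For all $q$, $\rho_0,\rho_1>0$, and $\mu\ge0$, every stationary point of $\Phi_3$ gives a solution of $VIP(G_q,\mathcal S)$.*

(c) *There is a reformulation such that, for every $q$, the function $\Phi_{G_q}$ has no spurious local minimizer.*

*Proof.* Theorem 4.2 shows that (a) implies (b), and clearly (b) implies (c). Suppose that $\Delta_F(J)<0$ for some face $F$. We show that some $G_q$ is fragile.

Choose $e$ with distinct coordinates and define

$$H(z,t)=J\Pi(z)+z-\Pi(z)+te.$$

The solutions of $H(z,t)=-q$ correspond to those of $VIP(G_{q+te},\mathcal S)$ through $x=\Pi(z)$ and $z=x-G_{q+te}(x)$.

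We use the regular value and index theorems for piecewise affine maps [6]. For $q$ outside a finite union of proper affine subspaces, $H^{-1}(-q)$ is a finite disjoint union of simple polygonal loops and simple polygonal paths with a ray at each end. Each component can be oriented so that, on every segment, the Jacobian of $H$ bordered below by the direction $(\dot z,\dot t)$ has positive determinant. By Cramer's rule, $\dot t$ then has the sign of $\Delta_{F'}(J)$, where $(F'+N_{F'})\times\mathbb R$ is the cell traversed.

The image of $(F+N_F)\times\{0\}$ under $H$ has nonempty interior. So we can choose such a $q$ for which some component has a segment with $\dot t<0$.

If this component is a loop, it also has a segment with $\dot t>0$. Suppose that it is a path. Since $\Pi$ is bounded, $z=-te+O(1)$ along it. Each of the functions $\pm\langle e,\cdot\rangle$ has a unique maximizer on $\mathcal S$, so both rays lie in cells of vertices. In particular, $\dot t>0$ on the initial ray.

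In either case, the component contains a segment with $\dot t>0$, followed by a compact arc $\Gamma$ on which $t$ has a constant value $t_0$, followed by a segment with $\dot t<0$. The arc may be a single point. Near $\Gamma$, the only points of $H^{-1}(-q)$ with $t\ge t_0$ are those of $\Gamma$. Hence $G_{q+t_0e}$ is fragile, with $B$ a small closed neighborhood of $\{\Pi(z)\mid(z,t_0)\in\Gamma\}$. By Lemma 6.1, (c) fails. □

*Remark.* If $\dim K\ge2$, the inequality in (2.1) cannot be made nonstrict. Let $x_0$ be in the relative interior of $K$, let $e\in E_K$ be a unit vector, and put

$$G(x)=\chi((x-x_0)/s)\,\|x-x_0\|^2e$$

with $s$ small. The Jacobian has rank at most one and vanishes on the proper faces, so all determinants in (2.1) are nonnegative. Nevertheless, $G$ is fragile, by the computation in Case 1.

Finally, we show that the weights cannot be fixed once for all oriented operators. Call a reformulation *pointwise* if $\Phi_G(x,w)=\phi(x,w,G(x))$ for a fixed continuous $\phi$ whose zeros $(x,w,a)$ remain bounded when $a$ is bounded. The five functions listed after (R2), with fixed parameters, are pointwise.

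**Theorem 6.4.** *If $K$ is a polytope with $\dim K\ge2$, every pointwise reformulation has a spurious local minimizer for some smooth operator that is oriented on $K$.*

*Proof.* After a translation, the origin is in the relative interior $\operatorname{ri}K$. Let $\pi$ be the orthogonal projection onto $E=E_K$. If $T$ is a diffeomorphism of $E$ that equals the identity outside a compact subset of $\operatorname{ri}K$, then $T\circ\pi$ is oriented. By (R2) for constant operators, $\phi(x,w,a)$ vanishes for some $w$ exactly when $x\in K$ and $-a\in N_K(x)$.

Let $x_0$ be in the relative interior of a facet with inward unit normal $\nu\in E$. Choose a closed ball $B_0\subset K$ of $E$ that meets the relative boundary only at $x_0$. Choose a closed ball $B'\subset\operatorname{ri}K\setminus\{0\}$ whose center $a_0$ is a positive multiple of $\nu$. Since $\dim E\ge2$, there is an orientation-preserving similarity $A$ from $B_0$ onto $B'$ with $A(x_0)\notin\mathbb R\nu$.

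For small $t>0$, the ball $B_t=B_0+t\nu$ lies in $\operatorname{ri}K$ and contains $x_t=x_0+2t\nu$ in its relative interior. Move $B_t$ onto $B'$ through a smooth family of similarities inside $\operatorname{ri}K$, and cut off the generating vector field. Then compose with a diffeomorphism supported inside $B'$. This gives a diffeomorphism $T_t$ of the above kind such that

$$T_t(B_t)=B',\qquad T_t=A(\cdot-t\nu)\ \text{ on }\partial B_t,\qquad T_t(x_t)=a_0,$$

where the boundary is taken in $E$. Put $G_t=T_t\circ\pi$.

Choose $b$ so that $\|w\|<b$ at all zeros of $\phi$ with $a\in B'$, and define

$$C_t=\{(x,w)\in X\times V\mid\pi x\in B_t,\ \|x-\pi x\|\le1,\ \|w\|\le b\}.$$

We claim that, for small $t$, the function $\Phi_{G_t}$ is uniformly bounded away from zero at the points of $C_t$ where one of these three constraints is active.

Otherwise, letting $t\to0$, we obtain a zero $(x,w,a)$ of $\phi$ with $\pi x\in B_0$ and $a\in B'$. At this zero, $x\in K$ and $\|w\|<b$. So the active constraint was eventually the first one, and $a=A(x)$. Since $a$ is a nonzero vector of $E$ with $-a\in N_K(x)$, we must have $x=x_0$ and $a\in\mathbb R\nu$. This contradicts the choice of $A$.

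On the other hand, $\phi(x_0,w_0,a_0)=0$ for some $w_0$, so $\Phi_{G_t}(x_t,w_0)\to0$. For small $t$, a minimizer of $\Phi_{G_t}$ on $C_t$ is therefore a local minimizer on $X\times V$. It is spurious, because $B_t\subset\operatorname{ri}K$ and $G_t(B_t)=B'\subset E\setminus\{0\}$. □

## 7. Final remarks

The reformulations of Andreani and Martínez apply well beyond monotone operators. With the weight chosen as in (3.7), each of them is effective for every oriented operator on the simplex. By Theorem 6.2, no reformulation satisfying (R1) and (R2) covers a larger class, if the guarantee is to survive constant shifts and small changes of the Jacobian. By Theorem 6.4, the dependence of the weight on the operator cannot be removed within the class of pointwise reformulations.

The constants in (2.2) are usually unknown. Since every sufficiently small $\rho_0$ satisfies (3.7), repeated halving reaches an admissible value after finitely many trials. Small weights may worsen the conditioning, and we have not studied this effect numerically.

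Two questions remain open. The first is whether Theorem 4.2, which allows zero determinants, has an analogue on every polytope. The second is whether Theorem 6.2 extends to nonpolyhedral convex sets, where Robinson's theorem is not available.

## References

[1] R. Andreani, J. J. Júdice, J. M. Martínez, and J. Patrício, *On the natural merit function for solving complementarity problems*, Math. Program., 130 (2011), pp. 211–223.

[2] R. Andreani and J. M. Martínez, *Reformulation of variational inequalities on a simplex and compactification of complementarity problems*, SIAM J. Optim., 10 (2000), pp. 878–895.

[3] S. Arefizadeh and A. Nedić, *Existence of solutions for non-monotone variational inequalities and implications for games*, arXiv:2512.16141, 2025.

[4] B. Chen, X. Chen, and C. Kanzow, *A penalized Fischer–Burmeister NCP-function*, Math. Program., 88 (2000), pp. 211–216.

[5] T. De Luca, F. Facchinei, and C. Kanzow, *A semismooth equation approach to the solution of nonlinear complementarity problems*, Math. Programming, 75 (1996), pp. 407–439.

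[6] B. C. Eaves, *A short course in solving equations with PL homotopies*, in Nonlinear Programming, R. W. Cottle and C. E. Lemke, eds., SIAM-AMS Proc. 9, AMS, Providence, RI, 1976, pp. 73–143.

[7] F. Facchinei, A. Fischer, and C. Kanzow, *Regularity properties of a semismooth reformulation of variational inequalities*, SIAM J. Optim., 8 (1998), pp. 850–869.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[9] F. Facchinei and J. Soares, *A new merit function for nonlinear complementarity problems and a related algorithm*, SIAM J. Optim., 7 (1997), pp. 225–247.

[10] M. C. Ferris and D. Ralph, *Projected gradient methods for nonlinear complementarity problems via normal maps*, in Recent Advances in Nonsmooth Optimization, World Scientific, Singapore, 1995, pp. 57–87.

[11] A. Friedlander, J. M. Martínez, and S. A. Santos, *A new strategy for solving variational inequalities on bounded polytopes*, Numer. Funct. Anal. Optim., 16 (1995), pp. 653–668.

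[12] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Programming, 53 (1992), pp. 99–110.

[13] X. M. Hu and D. Ralph, *Convergence of a penalty method for mathematical programming with complementarity constraints*, J. Optim. Theory Appl., 123 (2004), pp. 365–390.

[14] F. John, *On quasi-isometric mappings, I*, Comm. Pure Appl. Math., 21 (1968), pp. 77–110.

[15] C. Kanzow and M. Fukushima, *Theoretical and numerical investigation of the D-gap function for box constrained variational inequalities*, Math. Programming, 83 (1998), pp. 55–87.

[16] A. Mas-Colell, *Homeomorphisms of compact, convex sets and the Jacobian matrix*, SIAM J. Math. Anal., 10 (1979), pp. 1105–1109.

[17] N. Megiddo and M. Kojima, *On the existence and uniqueness of solutions in nonlinear complementarity theory*, Math. Programming, 12 (1977), pp. 110–130.

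[18] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[19] J.-M. Peng, *Equivalence of variational inequality problems to unconstrained minimization*, Math. Programming, 78 (1997), pp. 347–355.

[20] S. M. Robinson, *Normal maps induced by linear transformations*, Math. Oper. Res., 17 (1992), pp. 691–714.

[21] D. Sun and R. S. Womersley, *A new unconstrained differentiable merit function for box constrained variational inequality problems and a damped Gauss–Newton method*, SIAM J. Optim., 9 (1999), pp. 388–413.

[22] N. Yamashita, K. Taji, and M. Fukushima, *Unconstrained optimization reformulations of variational inequality problems*, J. Optim. Theory Appl., 92 (1997), pp. 439–456.

[23] L. Zhao, D. Zhu, and S. Zhang, *New classes of non-monotone variational inequality problems solvable via proximal gradient on smooth gap functions*, arXiv:2510.12105, 2025.
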